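# Covariates Lower the Low-Degree Threshold of High-Dimensional Grade of Membership Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates usually enter a grade of membership analysis as a source of additional signal. We show that they also have a computational value when the number $K$ of extreme profiles is large. We study $N$ subjects and $J\ge N$ binary items, with independent and identically distributed item parameters, balanced profiles and a positive fraction of nearly pure subjects. Both $K$ and $N/K$ are at least logarithmic in $J$. The joint law of memberships and covariates is otherwise arbitrary. Let $\Lambda$ be the signal-to-noise ratio of the responses, and let $q_k$ be $K$ times the mean square of the best predictor of the $k$th membership score from the covariates. Suppose that the $q_k$ have a common order $q\to0$, so that the covariates alone do not recover the memberships. Up to logarithmic factors, the statistical threshold is then $\Lambda\approx1$, with or without covariates. The computational threshold is $\Lambda\approx\min\{1/q,N/K\}$, against $\min\{K,N/K\}$ without covariates. Above it, a polynomial-time algorithm that is given suitable regions of the covariate space estimates all membership scores. Below it, every estimator that is a low-degree polynomial in the responses fails, however it uses the covariates. For sparse memberships and a fixed number of linear Gaussian covariates with random loadings, the regions need no knowledge of the covariate parameters, and the gain can be a power of $K$. For latent class models we also determine the threshold when the $q_k$ are of different orders.

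## 1 Introduction

The grade of membership (GoM) model describes each subject as a convex combination of $K$ extreme profiles (Woodbury et al., 1978; Erosheva et al., 2007). The expected response matrix has low rank, so the model can be fitted by spectral methods (Chen and Gu, 2024). Xu and Gu (2026) brought covariates into this approach. They estimate the common eigenspace of the responses $\mathbf R$ and the covariates $\mathbf X$ from a bias-corrected version of $\mathbf R\mathbf R^\top+\alpha\mathbf X\mathbf X^\top$. Under strong signals, $W$ covariates improve their error bound from $J^{-1/2}$ to $(J+W)^{-1/2}$, up to logarithms. They leave the optimal weighting of the two sources open.

Behind the choice of a weight lies the question of how much covariates can help, whatever method is used. This question is most interesting when there are many profiles and few covariates, as with many cell types and two spatial coordinates. The guarantees of Xu and Gu allow $K$ to grow, but they require $W\gtrsim K$, and they require the responses to be strong enough for a spectral method on their own. Moreover, adding a matrix of rank $W$ changes the number of eigenvalues above any level by at most $W$. One might therefore expect a few covariates to be of little use when $K\gg W$.

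We show that a few covariates can decide whether the problem is tractable. Let $\Lambda$ be the signal-to-noise ratio of the responses, defined in (1), and let
$$q_k=K\,E\big[\{E(\pi_{ik}\mid X_i)\}^2\big],$$
where $\pi_{ik}$ is the membership of subject $i$ in profile $k$. This quantity has order $1/K$ for irrelevant covariates and order one for covariates that reveal the memberships. We assume random item parameters, balanced profiles and a positive fraction of nearly pure subjects. Suppose also that $J\ge N$, that $K$ and $N/K$ are at least logarithmic in $J$, and that the $q_k$ have a common order $q\to0$. Our results then give the following thresholds for $\Lambda$, up to logarithmic factors.

| | Without covariates | With covariates |
|---|---|---|
| Unrestricted estimators | $1$ | $1$ |
| Efficient estimators | $\min\{K,\,N/K\}$ | $\min\{1/q,\,N/K\}$ |

In the last row, the upper bound is a polynomial-time algorithm, which takes a family of regions of the covariate space as input. The lower bound holds for estimators that are polynomials of low degree in the responses and arbitrary functions of the covariates. Such bounds are a standard form of evidence for computational hardness (Schramm and Wein, 2022). They do not rule out all polynomial-time algorithms.

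No linearity or noise model is imposed on the covariates, and their law affects the threshold only through $q$. As an example, take the linear model of Xu and Gu with sparse memberships, random loadings, fixed $W$ and Gaussian noise of size $\sigma\in[K^{-1/W},1]$. Then $1/q\approx K\sigma^W$, and a fixed family of cubes serves as the regions. If $N\ge K^2$, two covariates with $\sigma=K^{-1/4}$ lower the threshold by a factor of about $K^{1/2}$, although on their own they do not recover the memberships. For latent class models we remove the condition that the $q_k$ be comparable.

Section 2 gives the model and the estimator. Section 3 states the results. Section 4 discusses earlier work and limitations. All proofs are in the appendices.

## 2 Methodology

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. The operator $\mathcal P_{\text{off-diag}}$ sets the diagonal of a matrix to zero. The matrix $\boldsymbol\Pi$ has rows $\pi_i^\top$. For $S\subset[N]$, let $\boldsymbol\Pi_S$ be the corresponding rows, $\mathbf 1_S$ the indicator vector, and $\bar\pi_S=|S|^{-1}\sum_{i\in S}\pi_i$.

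The estimator uses a finite family $\mathcal B$ of regions of the covariate space. Put $d=\max\{N,J,|\mathcal B|\}$ and $L=\log d$, omitting $|\mathcal B|$ when no family is involved. The constants $c$ and $C$, and those hidden in $\lesssim$, depend only on $c_0,c_1,\omega$ below. In a hypothesis, $C$ is sufficiently large and $c$ is sufficiently small.

### 2.2 Model set up and motivation

Let $K\ge2$. The pairs $(\pi_i,X_i)$, $i\in[N]$, are independent copies of $(\pi,X)$. The vector $\pi$ lies in the probability simplex of $\mathbb R^K$, and $X$ takes values in any measurable space. The item parameters $\boldsymbol\Theta=(\theta_{jk})$ are independent of these pairs. Given all of them, the responses $R_{ij}$ are independent Bernoulli variables with means $\sum_k\pi_{ik}\theta_{jk}$. The next two assumptions hold throughout.

**Assumption 1 (Random item parameters).** For some $b\in(0,1/2]$ and $\delta>0$,
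$$\theta_{jk}=b+\delta\{b(1-b)\}^{1/2}\xi_{jk}\in[b/2,\,3b/2].$$
The $\xi_{jk}$ are independent and identically distributed, with mean zero, variance one and $|\xi_{jk}|\le c_0$.

**Assumption 2 (Balance and nearly pure subjects).** There are constants $c_1,\omega>0$ and a number $\eta\in[0,0.01]$ such that, for every $k$,
$$E(\pi_{ik})\le c_1/K,\qquad \mathrm{pr}(\pi_{ik}\ge1-\eta)\ge\omega/K.$$
In addition, $N\ge CKL$.

Subject $i$ is *nearly pure* for profile $k$ if $\pi_{ik}\ge1-\eta$. Both $b$ and $\delta$ may tend to zero, so sparse responses and weakly discriminating items are covered. Define
$$\Lambda=\min\{J\delta^2,\ J\delta^4N/K\}.\tag{1}$$
The first term measures the information about one subject when $\boldsymbol\Theta$ is known. The second accounts for learning each profile from about $N/K$ subjects.

Let $\mu_k(X_i)=E(\pi_{ik}\mid X_i)$, so that $q_k=KE\{\mu_k(X)^2\}$. Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q_k$. Assumption 2 gives $1/K\lesssim q_k\le c_1$. In a latent class model with equal class sizes, $q_k$ is the probability that a member of class $k$ is labelled correctly by a draw from the posterior given its covariates. We define the *effective number of profiles* by
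$$K_{\rm eff}(q)=\min\{1/q,\ N/K\}.$$

To see why $q$ matters, suppose that the covariates split the subjects into $r$ equal strata, each containing $K/r$ classes. Then $q=r/K$. Within a stratum $\Lambda$ is unchanged, but a spectral method has only $K/r=1/q$ classes to separate. For general covariates there are no strata. With mixed memberships, the subjects singled out by the covariates need not even include a pure one. The first step of our algorithm deals with this difficulty.

### 2.3 Covariate-localized spectral estimation

Put $Y_{ij}=(R_{ij}-b)/\{b(1-b)\}^{1/2}$, and let $Y_j\in\mathbb R^N$ be the $j$th column. Form five disjoint batches of items. Each batch consists of $g=\lceil C_1L\rceil$ blocks of $m=\lfloor J/(5g)\rfloor$ items, where $C_1$ is a large constant. Each block gives a diagonal-deleted Gram matrix (Cai et al., 2021),
$$\mathbf G=\frac1{m\delta^2}\sum_{j\text{ in the block}}\mathcal P_{\text{off-diag}}(Y_jY_j^\top).$$
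For nonempty $S\subset[N]$, let $u^{(r)}(S)$ be the coordinatewise median of $\mathbf G\mathbf 1_S/|S|$ over the blocks of batch $r$. Its $i$th entry estimates $\pi_i^\top\bar\pi_S$.

Let $\mathcal S$ consist of all singletons and all nonempty sets $\{i:X_i\in B\}$ with $B\in\mathcal B$. Put $h=\lceil\omega N/(4K)\rceil$ and $\varepsilon_0=10^{-6}$.

**Algorithm 1.** The inputs are $\mathbf R$, $\mathcal S$, $b$, $\delta$ and $h$.

1. *Screening.* For each $S\in\mathcal S$ and each $n\in\{h,\dots,N\}$, form the set $A$ of the $n$ subjects with the largest entries in $u^{(1)}(S)$.
2. *Local projection.* For each such $A$ and each $r\le g$, let $\mathbf G'$ and $\mathbf G''$ be the $r$th matrices of batches 2 and 3. Let $\mathbf Q$ project onto the eigenvectors of $\mathbf G'_{A,A}$ with eigenvalues above $2\varepsilon_0h$. For each $i\in A$, record as a candidate the set $V$ of the $h$ subjects with the largest entries in $\mathbf Q\mathbf G''_{A,i}$.
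3. *Validation.* Discard $V$ if the average of $u^{(4)}(V)$ over $V$ is below $0.9$. Otherwise let $V'$ be the $h$ subjects with the largest entries in $u^{(4)}(V)$.
4. *Output.* Among the vectors $u^{(5)}(V')$, greedily select a maximal collection with pairwise $\|\cdot\|_\infty$ distances above $1/2$. These are the columns of $\widehat{\boldsymbol\Pi}$.

Step 1 turns a set that is enriched for profile $k$ into a small set containing the nearly pure subjects of that profile, wherever their covariates lie. The running time is polynomial in $N$, $J$ and $|\mathcal B|$, counting each test of $X_i\in B$ as one operation. We have not optimized the constants.

## 3 Theoretical guarantees

### 3.1 Finite-sample estimation error bounds

The quality of a family of regions is measured by
$$\underline q(\mathcal B)=\min_k\max_{B\in\mathcal B}\frac{K\,[E\{\pi_{ik}\mathbf 1(X_i\in B)\}]^2}{\mathrm{pr}(X_i\in B)},$$
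with $0/0=0$. The Cauchy–Schwarz inequality gives $\underline q(\mathcal B)\le q_{\min}$. By Lemma A.2, a family of $O(K\log K)$ level sets of the functions $\mu_k$ has $\underline q(\mathcal B)\gtrsim q_{\min}/\log K$.

**Theorem 1.** *Suppose that $\Lambda\ge CL^4K_{\rm eff}\{\underline q(\mathcal B)\}$. With probability at least $1-O(d^{-10})$, Algorithm 1 returns $K$ columns, and for some permutation matrix $\mathbf P$,*
$$\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\mathbf P\|_\infty\le\epsilon:=2\eta+C\left(\sqrt{\frac L\Lambda}+\frac KN\right).\tag{2}$$

The law of the covariates enters the condition but not the error bound. With exactly pure subjects one can take $\eta=0$.

### 3.2 A matching low-degree lower bound

Our main target is the overlap $x=\pi_1^\top\pi_2$, which does not depend on the labelling of the profiles. The estimator zero has risk $E(x^2)\asymp1/K$.

An estimator satisfying (2) does much better. Subtract $\epsilon$ from each estimated score, take positive parts, and let $f$ be the resulting overlap, truncated at one. On the event (2), $0\le x-f\le\min\{x,4\epsilon\}$. Hence $E(f-x)^2\lesssim\epsilon E(x^2)$.

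We state the lower bound for any nonempty set $T\subset[K]$ of profiles, revealing everything about the other profiles. Let $\mathcal F_T$ be generated by all covariates and by all $\pi_{ik}$ and $\theta_{jk}$ with $k\notin T$. Define
$$x_T=\sum_{k\in T}\pi_{1k}\pi_{2k},\qquad \overline q(T)=K\max_{k\in T}E\big[\{E(\pi_{1k}\mid\mathcal F_T)\}^2\big].$$
For $T=[K]$, these are $x$ and $q_{\max}$.

**Theorem 2.** *Let $D\ge1$. Suppose that $J\delta^2\ge1$ and*
$$t:=J\delta^4\max\{1,\ N\overline q(T)/K\}\le cD^{-16}.\tag{3}$$
*Let $f$ be a polynomial of degree at most $D$ in $\mathbf R$, with arbitrary $\mathcal F_T$-measurable coefficients. Then*
$$E(f-x_T)^2\ \ge\ E\{\mathrm{var}(x_T\mid\mathcal F_T)\}-CD^{16}\,t\,\overline q(T)E(x_T^2)\ \ge\ \{1-C\overline q(T)\}E(x_T^2).$$
*When $J\ge N$, condition (3) holds if $\Lambda\le cD^{-16}K_{\rm eff}\{\overline q(T)\}$.*

The first inequality says that the responses add almost nothing to the covariates. The estimator is allowed to know the joint law of $(\pi,X)$. The two theorems combine as follows.

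**Corollary 1.** *Let $J\ge N$ and $J\delta^2\ge1$.*

*(a) If $\Lambda\ge CL^5K_{\rm eff}(q_{\min})$, then Algorithm 1 with the level sets of Lemma A.2 satisfies (2) with probability at least $1-O(d^{-10})$.*

*(b) If $\Lambda\le cD^{-16}K_{\rm eff}(q_{\max})$, then $E(f-x)^2\ge(1-Cq_{\max})E(x^2)$ for every $f(\mathbf R,\mathbf X)$ of degree at most $D$ in $\mathbf R$.*

When $D$ and $q_{\max}/q_{\min}$ are polylogarithmic, the two conditions match up to logarithmic factors.

If the $q_k$ differ greatly, recovering the easy profiles can make the others easier. In the latent class model, where every $\pi_i$ is a vertex of the simplex, this effect can be accounted for completely. Define
$$q^\circ=\min_{T\ne\emptyset}\overline q(T)=\min_{T\neq\emptyset}\ \max_{k\in T}\ K\,E\left\{\frac{\mu_k(X)^2}{\sum_{l\in T}\mu_l(X)}\right\}.$$

**Theorem 3.** *Consider a latent class model with any covariate law.*

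*(a) There is a family of $O(K\log K)$ regions, depending only on the law of $(\pi,X)$, with the following property. If $\Lambda\ge CL^5K_{\rm eff}(q^\circ)$, then at most $K$ calls to Algorithm 1 recover all classes exactly, with probability at least $1-O(d^{-10})$.*

*(b) Suppose that $J\ge N$, $J\delta^2\ge1$ and $\Lambda\le cD^{-16}K_{\rm eff}(q^\circ)$. Then for some nonempty $T$, every $f(\mathbf R,\mathbf X)$ of degree at most $D$ in $\mathbf R$ has $E(f-x_T)^2\ge(1-Cq^\circ)E(x_T^2)$.*

### 3.3 The statistical threshold

**Theorem 4.** *(a) Every estimator $f(\mathbf R,\mathbf X)$ satisfies*
$$E(f-x)^2\ge\{1-C(q_{\max}+\Lambda)\}E(x^2).$$

*(b) If $\Lambda\ge CL$ and $J\ge CLN/K$, an exhaustive-search estimator that ignores the covariates satisfies (2) with probability at least $1-O(d^{-10})$.*

Thus, when $q_{\max}\to0$ and $J\ge CLN/K$, covariates change the statistical threshold by at most a logarithmic factor. The gain in Corollary 1 is computational.

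### 3.4 Linear covariates

We now evaluate $q$ in the covariate model of Xu and Gu (2026). Let
$$\pi=\sum_{a=1}^{s_0}w_a\mathbf e_{z_a},\qquad X=\mathbf M\pi+\sigma Z.$$
The labels $z_a$ are uniform on $[K]$, the weights $w$ form a random probability vector with $\mathrm{pr}(w_1=1)\ge\omega$, and $Z\sim N(0,\mathbf I_W)$. These variables are independent, and $s_0$ is fixed. The first two conditions of Assumption 2 hold with $c_1=1$ and $\eta=0$. The loading matrix $\mathbf M$ is drawn once and then held fixed. Constants may now depend on $s_0$, and in part (a) on $W$.

**Proposition 1.** *The following hold with probability tending to one over $\mathbf M$ as $K\to\infty$. In each case $\mathcal B$ has $O(K)$ members and depends only on $K$ and $W$.*

*(a) Let $W$ be fixed, let the columns of $\mathbf M$ be independent and uniform on $[0,1]^W$, and let $K^{-1/W}\le\sigma\le1$. For a family $\mathcal B$ of cubes,*
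$$\frac{1}{K\sigma^W\log K}\lesssim\underline q(\mathcal B)\le q_{\max}\lesssim\frac{(\log K)^{1+W/2}}{K\sigma^W}.$$

*(b) Let $\mathbf M$ have independent uniform $\pm1$ entries, let $\sigma>0$, and let $2^W\le K/\log^2K$. For a family $\mathcal B$ of half-spaces,*
$$K^{-1}e^{W/(2+2\sigma^2)}\lesssim\underline q(\mathcal B)\le q_{\max}\lesssim K^{-1}2^W.$$

In part (a), with $J\ge N$, an algorithm that knows neither $\mathbf M$ nor $\sigma$ matches a lower bound for estimators that know both. In part (b), $1/q$ decreases exponentially with the number of covariates at a fixed noise level.

For a concrete case of part (a), take $N=J=K^3$, $W=2$ and $\sigma=K^{-1/4}$. Up to logarithmic factors, the squared separation $J\delta^2$ must reach $K^{1/2}$ for unrestricted estimation. The low-degree threshold is $K$ without the two covariates and $K^{3/4}$ with them.

## 4 Discussion

The closest earlier work is that of Even, Giraud and Verzelen (2024, 2025) on Gaussian mixtures with many components. They established the statistical and low-degree thresholds for hard clusters without covariates. With $J\delta^2$ in the role of their squared separation, these correspond to the covariate-free column of our table. Our results cover mixed memberships, binary responses and arbitrary covariates. The lower bound uses the cumulant method of Schramm and Wein (2022) and the conditioning device of Even et al. (2025). The additional ingredient is Lemma C.1, which bounds every term by a power of $q/K$ for any law of $(\pi,X)$. Hopkins and Steurer (2017) studied computational thresholds for mixed membership networks without covariates.

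For equal latent classes, $Kq_k$ equals one plus the chi-square divergence of the covariate law in class $k$ from the overall covariate law. The same kind of factor appears in Saad and Nosratinia (2018), who built on Kadavankandy et al. (2018). They showed that it lowers the belief propagation threshold for a single hidden community. The idea that side information acts multiplicatively is therefore already present in that work. In two-community contextual block models with high-dimensional covariates, the two signal-to-noise ratios add instead (Deshpande et al., 2018; Lu and Sen, 2020).

Several components of the algorithm are familiar. Local principal component analysis appears in Kambhatla and Leen (1997). Projecting one part of the data onto an eigenspace computed from another follows McSherry (2001) and Vu (2018). Clusters are removed successively in Ailon et al. (2013). The use of medians over blocks is classical.

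Our results have limitations. The item parameters are random, and the algorithm uses $b$, $\delta$, $K$ and $\omega$. Outside models such as those of Section 3.4, the regions depend on the covariate law, and we do not determine the cost of learning that law. We also do not determine the threshold for mixed memberships with very unequal $q_k$. Finally, Theorems 1 and 2 do not require $J\ge N$, but they need not match for small $J$. That regime is delicate even without covariates (Carpentier and Verzelen, 2026).

## A Auxiliary lemmas

Assumption 1 implies $\delta^2\le b$. Given $(\boldsymbol\Pi,\boldsymbol\Theta)$, the $Y_{ij}$ are independent with means $\nu_{ij}=\delta\pi_i^\top\xi_j$. Their variances are at least $1/2$, and their second moments are at most $2$. Given $\boldsymbol\Pi$ alone, the columns $Y_j$ are independent and identically distributed, with
$$E(Y_jY_j^\top\mid\boldsymbol\Pi)=\mathbf I+\delta^2\mathcal P_{\text{off-diag}}(\boldsymbol\Pi\boldsymbol\Pi^\top).$$

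Put $H=2c_1N/K$, so that $H\asymp h$. Let $\mathcal E$ be the event that every profile $k$ has $\sum_i\pi_{ik}\le H$ and at least $h+1$ nearly pure subjects. Chernoff's inequality gives $\mathrm{pr}(\mathcal E^c)\le d^{-12}$. On $\mathcal E$ we have $\|\boldsymbol\Pi\|^2\le H$, since $\boldsymbol\Pi^\top\boldsymbol\Pi$ is nonnegative with row sums at most $H$. When $J\ge5g$, define
$$s^2=\frac{2(1+\delta^2H)}{m\delta^4}\lesssim\frac{LH}{\Lambda}.\tag{4}$$
The condition $J\ge5g$ follows from the hypotheses of each upper bound, because $J\ge\Lambda$.

**Lemma A.1.** *Condition on $\boldsymbol\Pi$, and suppose that $\mathcal E$ holds. For each block matrix $\mathbf G$:*

*(a) $\mathrm{var}\{(\mathbf Gw)_i\}\le s^2\|w\|^2$ for all $i$ and all $w\in\mathbb R^N$;*

*(b) for any fixed set $A$ of $n$ subjects,*
$$E\|\mathbf G_{A,A}-\boldsymbol\Pi_A\boldsymbol\Pi_A^\top\|\lesssim s\sqrt{nL}+Ls^2n/H+L^2s^2+1.$$

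*Proof.* Conditioning on $\xi_j$ gives
$$E\Big(Y_{ij}\sum_{l\ne i}w_lY_{lj}\Big)^2\le2E\Big(\sum_{l\ne i}w_lY_{lj}\Big)^2\le2(1+\delta^2H)\|w\|^2.$$
Independence of the columns proves (a).

For (b), we use the following bound of Tropp (2016). Independent, centred, symmetric $n\times n$ matrices $\mathbf S_j$ satisfy
$$E\Big\|\sum_j\mathbf S_j\Big\|\lesssim\Big\{\log(2n)\Big\|\sum_jE\mathbf S_j^2\Big\|\Big\}^{1/2}+\log(2n)\Big(E\max_j\|\mathbf S_j\|^2\Big)^{1/2}.$$
Let $y$ be the restriction of $Y_j$ to $A$. Put $\mathbf Z_j=\mathcal P_{\text{off-diag}}(yy^\top)$ and $\mathbf S_j=\mathbf Z_j-E\mathbf Z_j$. If $y^{(l)}$ is $y$ with entry $l$ set to zero, then $\mathbf Z_j^2=\sum_ly_l^2\,y^{(l)}y^{(l)\top}$. Conditioning on $\xi_j$ again gives
$$E\mathbf S_j^2\preceq E\mathbf Z_j^2\preceq2n(1+\delta^2H)\mathbf I.$$

Next, $\|\mathbf Z_j\|\le\|y\|^2\le n+b^{-1}\sum_{i\in A}R_{ij}$. The last sum is stochastically dominated by a binomial variable with parameters $n$ and $3b/2$. Chernoff's inequality therefore gives $(E\max_j\|\mathbf S_j\|^2)^{1/2}\lesssim n+L/b$.

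Divide by $m\delta^2$, and use $1/(m\delta^2)\le s^2/H$ and $1/(bm\delta^2)\le s^2$. Deleting the diagonal of $\boldsymbol\Pi_A\boldsymbol\Pi_A^\top$ costs at most one in norm. ∎

By part (a) and Chebyshev's inequality, each entry of $\mathbf G\mathbf 1_S/|S|$ is within $2s|S|^{-1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-g/8}$. Take any family of at most $2d^4$ sets that is independent of batch $r$ given $\boldsymbol\Pi$. With probability at least $1-d^{-12}$, all sets $S$ in the family and all $i$ satisfy
$$\left|u_i^{(r)}(S)-\pi_i^\top\bar\pi_S+\frac{\|\pi_i\|^2\mathbf 1(i\in S)}{|S|}\right|\le\frac{2s}{\sqrt{|S|}}.\tag{5}$$
Every family used in Algorithm 1 has this size and this independence property.

**Lemma A.2.** *Let $U\in[0,1]$ be a random variable with $EU\gtrsim1/K$. One of the events $B_r=\{U\ge2^{-r}\}$, $1\le r\le C\log K$, satisfies*
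$$\{E(U\mathbf 1_{B_r})\}^2/\mathrm{pr}(B_r)\gtrsim E(U^2)/\log K.$$

*Proof.* Choose $r_0\lesssim\log K$ with $4^{-r_0}\le(EU)^2/2\le E(U^2)/2$. Pointwise, $U^2\le4^{-r_0}+4\sum_{r=1}^{r_0}4^{-r}\mathbf 1_{B_r}$. Hence $4^{-r}\mathrm{pr}(B_r)\ge E(U^2)/(8r_0)$ for some $r$. The ratio in the lemma is at least $4^{-r}\mathrm{pr}(B_r)$. ∎

## B Proofs of the estimation guarantees

### B.1 A key lemma

Put $\tau=C_2L^3H/\Lambda$, where $C_2$ is a large constant. Call profile $k$ *visible* in $\mathcal S$ if
$$\Big(\sum_{i\in S}\pi_{ik}\Big)^2\ge\tau|S|\quad\text{for some }S\in\mathcal S.$$

**Lemma B.1.** *Condition on $(\boldsymbol\Pi,\mathbf X)$, and suppose that $\mathcal E$ holds and $\tau\le H$. Let $\mathcal S$ be a fixed family of at most $2d$ nonempty sets that includes the singletons. With probability at least $1-O(d^{-12})$, the columns returned by Algorithm 1 are within $\min\{\epsilon,0.06\}$ of distinct columns of $\boldsymbol\Pi$ in $\|\cdot\|_\infty$, and every visible profile is represented.*

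*Proof.* We use (5) for batches 1, 4 and 5. By (4), $s^2\lesssim\tau/(C_2L^2)$. Fix a visible profile $k$.

**Step 1: screening.** If $\tau\ge10$, let $S$ be a set that makes $k$ visible. If $\tau<10$, let $S$ consist of one nearly pure subject for $k$. Put $p=\bar\pi_{S,k}$. In both cases $|S|p^2\ge\tau/11$. Since $|S|p\le H$, it follows that
$$p\ge\tau/(11H),\qquad 2s|S|^{-1/2}\le p/10.$$
In the first case we also have $|S|p\ge\tau\ge10$, so $1/|S|\le p/10$.

The set $A=\{i:u_i^{(1)}(S)\ge p/2\}$ consists of the subjects with the largest scores. Each nearly pure subject for $k$ has $\pi_i^\top\bar\pi_S\ge0.99p$. By (5), all of them lie in $A$, except possibly the member of $S$ in the second case. Thus $A$ contains a set $V_0$ of $h$ nearly pure subjects for $k$, and $A$ is one of the sets formed by the algorithm.

Conversely, (5) gives $\pi_i^\top\bar\pi_S\ge0.4p$ for each $i\in A$. Since $\sum_i\pi_i^\top\bar\pi_S\le H$, we obtain $n=|A|\lesssim H^2/\tau$. Consequently,
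$$s^2n\lesssim\frac{H^2}{C_2L^2},\qquad s^2\lesssim\frac H{C_2L^2}.\tag{6}$$

**Step 2: local projection.** Condition on batch 1 and fix $i\in V_0$. The constant $C_2$ and the ratio $N/K$ are large. Hence Lemma A.1(b), (6) and Markov's inequality give
$$\|\mathbf G'_{A,A}-\boldsymbol\Pi_A\boldsymbol\Pi_A^\top\|\le\varepsilon_0h$$
with probability at least $3/4$. On this event, Weyl's inequality and $\mathrm{tr}(\boldsymbol\Pi_A\boldsymbol\Pi_A^\top)\le n$ give $\mathrm{rank}(\mathbf Q)\le n/(\varepsilon_0h)$. The definition of $\mathbf Q$ also gives $\|(\mathbf I-\mathbf Q)\boldsymbol\Pi_A\|^2\le3\varepsilon_0h$.

Write $\mathbf G''_{A,i}=\boldsymbol\Pi_A\pi_i-\|\pi_i\|^2\mathbf e_i+\zeta$. The vector $\zeta$ is centred and independent of $\mathbf Q$. Its covariance is at most $s^2\mathbf I$ by Lemma A.1(a). So, on the event above,
$$E(\|\mathbf Q\zeta\|^2\mid\mathbf G')\le s^2n/(\varepsilon_0h)\le\varepsilon_0h/4.$$
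With probability at least $1/2$ we therefore have
$$\|\mathbf Q\mathbf G''_{A,i}-\boldsymbol\Pi_A\pi_i\|\le\sqrt{3\varepsilon_0h}+1+\sqrt{\varepsilon_0h}\le4\sqrt{\varepsilon_0h}.$$

The candidate $V$ maximizes the sum of $h$ entries of $\mathbf Q\mathbf G''_{A,i}$. Comparing it with $V_0$ and using the Cauchy–Schwarz inequality gives
$$\bar\pi_V^\top\pi_i\ge\bar\pi_{V_0}^\top\pi_i-8\sqrt{\varepsilon_0}\ge0.97.$$
Hence $\bar\pi_{V,k}\ge0.96$. The $g$ trials are independent, so some candidate has this property except with probability $2^{-g}$. Take a union bound over $k$.

**Step 3: validation and output.** Put $\epsilon_1=2s/\sqrt h+1/h$, which is at most $0.01$. For every candidate $V$, (5) shows that the validation statistic is within $\epsilon_1$ of $\|\bar\pi_V\|^2$. The candidates found in Step 2 are therefore retained.

Any retained $V$ has a coordinate $a=\bar\pi_{V,l}\ge\|\bar\pi_V\|^2\ge0.89$. For every subject $i$,
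$$\pi_i^\top\bar\pi_V\le a\pi_{il}+(1-a)(1-\pi_{il})=a-(2a-1)(1-\pi_{il}).$$
At least $h$ subjects are nearly pure for $l$, and they have $\pi_i^\top\bar\pi_V\ge a-\eta$. Thus every $i\in V'$ satisfies
$$1-\pi_{il}\le(\eta+2\epsilon_1)/0.78\le2\eta+3\epsilon_1.$$
It follows that $\|\bar\pi_{V'}-\mathbf e_l\|_\infty\le2\eta+3\epsilon_1$. By (5) and (4),
$$\|u^{(5)}(V')-\boldsymbol\Pi\mathbf e_l\|_\infty\le2\eta+4\epsilon_1\le\min\{\epsilon,0.06\}.$$
Vectors for the same profile are within $0.12$ of each other. Vectors for different profiles differ by at least $0.86$ at a nearly pure subject. The selection keeps exactly one vector for each profile found. ∎

### B.2 Proofs of Theorem 1 and Corollary 1(a)

The hypothesis gives $\tau\le H$, so it suffices to show that all profiles are visible. If $\tau\le0.98$, singletons suffice.

Otherwise $\Lambda K/N\lesssim L^3$. The hypothesis then forces $\Lambda\underline q(\mathcal B)\ge CL^4$. Hence $N\underline q(\mathcal B)/K\ge C'L\tau$, with $C'$ as large as we wish. For profile $k$, choose a maximizing region $B$. Put $a=E\{\pi_{ik}\mathbf 1(X_i\in B)\}$ and $p_B=\mathrm{pr}(X\in B)$. Then
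$$Np_B\ge Na\ge Na^2/p_B\ge C'L\tau.$$
By Chernoff's inequality, the set $S=\{i:X_i\in B\}$ has $\sum_{i\in S}\pi_{ik}\ge Na/2$ and $|S|\le2Np_B$, except with probability $d^{-12}$. On this event,
$$\Big(\sum_{i\in S}\pi_{ik}\Big)^2\Big/|S|\ge\frac{Na^2}{8p_B}\ge\tau.\tag{7}$$
A union bound and Lemma B.1 prove Theorem 1. Corollary 1(a) follows from Lemma A.2 with $U=\mu_k(X)$. ∎

### B.3 Proof of Theorem 3(a)

Let $z$ be the class of a subject. Put $T_1=[K]$. Recursively, let $k_r$ attain the maximum defining $\overline q(T_r)$, and put $T_{r+1}=T_r\setminus\{k_r\}$. Apply Lemma A.2 to
$$U=\mathbf 1(z\in T_r)\,\mu_{k_r}(X)\Big/\sum_{l\in T_r}\mu_l(X).$$
This gives a region $B^r$ with
$$\frac{\mathrm{pr}(z=k_r,\ X\in B^r)^2}{\mathrm{pr}(z\in T_r,\ X\in B^r)}\gtrsim\frac{q^\circ}{K\log K}.\tag{8}$$

The procedure maintains a set $\mathcal U$ of unassigned subjects, initially $[N]$. In each round it runs Algorithm 1 on the full response matrix. The family $\mathcal S$ consists of the singletons and the nonempty sets $\{i\in\mathcal U:X_i\in B^r\}$. The returned columns are rounded to indicator vectors of sets. A returned set $V\subset\mathcal U$ is declared a class, and removed from $\mathcal U$, exactly when $|V\cap S|^2\ge\tau|S|$ for some $S\in\mathcal S$.

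This last rule allows the same responses to be used in every round. Consider the ideal run that removes exactly the visible remaining classes in each round. Its families $\mathcal S$ depend only on $(\boldsymbol\Pi,\mathbf X)$. Lemma B.1 holds for the first $K$ of these families simultaneously, with probability $1-O(d^{-11})$. By induction, the actual run then equals the ideal run.

It remains to show that the ideal run removes a class in each round. If $\tau\le1$, all classes are visible through singletons. Otherwise the hypothesis gives $Nq^\circ/(KL)\ge C'L\tau$, as in Section B.2. By (8) and the argument for (7), with probability $1-O(d^{-11})$ each set $\{i:z_i\in T_r,\ X_i\in B^r\}$ makes $k_r$ visible.

In any round, take the smallest $r$ for which $k_r$ remains. All remaining classes lie in $T_r$. Removing the subjects of classes already assigned leaves the numerator in (7) unchanged and cannot increase the denominator. So $k_r$ is visible in that round. ∎

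### B.4 Proof of Theorem 4(b)

Regroup the items of the first three batches into $\lceil C_3hL\rceil$ blocks of size $m'\gtrsim J/(hL)$, where $C_3$ is a large constant. For sets $V_1,V_2$ of size $h$, let $\psi(V_1,V_2)$ be the median of $\mathbf 1_{V_1}^\top\mathbf G\mathbf 1_{V_2}/h^2$ over these blocks.

Given $\boldsymbol\Pi$, each of these terms has mean within $1/h$ of $\bar\pi_{V_1}^\top\bar\pi_{V_2}$. Write $Y_{ij}=\nu_{ij}+(Y_{ij}-\nu_{ij})$ and use $|\nu_{ij}|\le c_0\delta$. The variance of each term is at most a constant times
$$\frac{\delta^4h^4+\delta^2h^3+h^2}{m'\delta^4h^4}\lesssim\frac{hL}J+\frac L\Lambda.$$
Apply the median bound used for (5), with a union bound over at most $N^{2h}$ pairs. All values of $\psi$ are then within $0.01$ of $\bar\pi_{V_1}^\top\bar\pi_{V_2}$, with probability $1-d^{-12}$.

Choose a maximal family of sets with $\psi(V,V)\ge0.96$ and pairwise values of $\psi$ at most $1/2$. Each set with $\psi(V,V)\ge0.96$ has a coordinate of $\bar\pi_V$ of at least $0.95$. For two such sets, the inner product is at least $0.9$ if this coordinate is the same, and at most $0.1$ otherwise. Any $h$ nearly pure subjects of one profile have $\psi(V,V)\ge0.96$. On $\mathcal E$, the family therefore has exactly one set per profile.

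Use these sets as the candidates in Steps 3 and 4 of Algorithm 1. Step 3 of the proof of Lemma B.1 needs only $\epsilon_1\le0.01$, which follows from $\Lambda\ge CL$. ∎

## C Proofs of the lower bounds

### C.1 A key lemma

Fix $T$ and write $\mathcal F=\mathcal F_T$, $\rho=\overline q(T)/K$ and $w_T=c_1|T|/K$. For a nonempty set $P$ of subjects, define
$$\Gamma_P=\sum_{k\in T}\prod_{i\in P}\pi_{ik}.$$
In particular, $x_T=\Gamma_{\{1,2\}}$.

**Lemma C.1.** *Let $P_0=\{1,2\},P_1,\dots,P_n$ be the edges of a connected hypergraph on $v$ subjects, with repeated edges allowed. For any partition $\mathcal Q$ of $\{0,\dots,n\}$,*
$$E\Big[\prod_{Q\in\mathcal Q}\Big\{E\Big(\prod_{r\in Q}\Gamma_{P_r}\,\Big|\,\mathcal F\Big)\Big\}^2\Big]\le w_T\rho^{v-1}.$$

*Proof.* For each $Q$, draw two copies of $\boldsymbol\Pi$ from its conditional law given $\mathcal F$, with all copies conditionally independent. The left side equals $E\prod_r\Gamma_{P_r}'\Gamma_{P_r}''$, where the two factors for edge $r$ use the two copies attached to its group. The collections of all copies of $\pi_i$ are independent across $i$. For two distinct copies and $k,l\in T$, the Cauchy–Schwarz inequality gives
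$$E(\pi'_{ik}\pi''_{il})=E\{E(\pi_{ik}\mid\mathcal F)E(\pi_{il}\mid\mathcal F)\}\le\rho.$$

Order the edges so that $P_0$ comes first and each later edge meets an earlier one. In each later edge, keep one previously seen vertex and all new vertices. Deleting the other vertices can only increase the factors.

Consider the last edge, with old vertex $o$ and $u\ge0$ new vertices. The new vertices occur in no other factor. Integrating over them gives
$$\sum_{k,l\in T}\pi'_{ok}\pi''_{ol}\prod_{i\text{ new}}E(\pi'_{ik}\pi''_{il})\le\rho^u.$$
Remove the edges in reverse order in this way. For $P_0$, integration over subject 2 leaves at most $\rho\sum_{k\in T}\pi'_{1k}$, whose mean is at most $\rho w_T$. Each subject other than subject 1 has contributed one factor $\rho$. ∎

### C.2 Proofs of Theorem 2, Corollary 1(b) and Theorem 3(b)

**Reduction to cumulants.** We give the argument of Schramm and Wein (2022), conditionally on $\mathcal F$. Since the responses are binary, we may take $f$ to be multilinear in $Y$. For $\beta\subset[N]\times[J]$, let $f_\beta=E\{\partial_\beta f(\nu)\mid\mathcal F\}$. Let $\kappa_\beta$ be the joint cumulant of $x_T$ and $(\nu_{ij})_{(i,j)\in\beta}$ given $\mathcal F$.

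Expand $f(Y)$ about $\nu$. The products of the centred entries are orthogonal given $(\mathbf X,\boldsymbol\Pi,\boldsymbol\Theta)$, and each entry has variance at least $1/2$. Jensen's inequality then gives
$$E(f^2\mid\mathcal F)\ge\sum_\beta2^{-|\beta|}f_\beta^2.$$
The moment–cumulant identity states that $E(x_T\nu^{\beta'}\mid\mathcal F)=\sum_{\beta\subset\beta'}\kappa_\beta E(\nu^{\beta'\setminus\beta}\mid\mathcal F)$, where $\nu^\beta$ is the product over $\beta$. It gives $E(x_Tf\mid\mathcal F)=\sum_\beta\kappa_\beta f_\beta$. Completing the square and using $\kappa_\emptyset=E(x_T\mid\mathcal F)$, we obtain
$$E(f-x_T)^2\ge E\{\mathrm{var}(x_T\mid\mathcal F)\}-\sum_{1\le|\beta|\le D}2^{|\beta|}E(\kappa_\beta^2).\tag{9}$$

**Bounding one cumulant.** Suppose that $\beta$ has $a\ge1$ entries in $r$ columns. Let $v$ count its rows together with rows 1 and 2. We use the law of total cumulance (Brillinger, 1969). It expresses a joint cumulant as a sum, over partitions of its arguments, of the joint cumulants of the conditional cumulants of the blocks.

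Condition further on $\boldsymbol\Pi$. Then $x_T$ is constant, the columns of $\nu$ are independent, and the mean of each $\nu_{ij}$ is $\mathcal F$-measurable. So a partition contributes only if $x_T$ forms its own block and every other block has at least two entries, all in one column. Identify such a block $P$ with its set of rows. Its conditional cumulant is $\delta^{|P|}\chi_{|P|}\Gamma_P$, where $\chi_n$ is the $n$th cumulant of $\xi_{jk}$. Summing over these partitions $\mathcal P$ of $\beta$ gives
$$\kappa_\beta=\delta^a\sum_{\mathcal P}\Big(\prod_{P\in\mathcal P}\chi_{|P|}\Big)\,\mathrm{cum}\big\{\Gamma_{\{1,2\}},(\Gamma_P)_{P\in\mathcal P}\mid\mathcal F\big\}.$$

Subjects are independent given $\mathcal F$. The last cumulant therefore vanishes unless $\{1,2\}$ and the blocks form a connected hypergraph. In that case $v-2\le\sum_P(|P|-1)$. Hence $\kappa_\beta\ne0$ requires
$$r\le a/2,\qquad v-2\le a-r.\tag{10}$$

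A cumulant of $n$ variables is a linear combination of products of moments, and the absolute values of its coefficients sum to at most $n^n$. In particular, $|\chi_n|\le(c_0n)^n$. There are at most $a^a$ partitions $\mathcal P$, and the last cumulant has at most $a$ arguments. Lemma C.1 and Minkowski's inequality give
$$E(\kappa_\beta^2)\le(c_0\delta a^3)^{2a}\,w_T\rho^{v-1}.$$

**Summation.** For each $a\ge2$, at most $3^a$ pairs $(v,r)$ satisfy (10). Each pair corresponds to at most $N^{v-2}J^r(vr)^a\le N^{v-2}J^ra^{2a}$ sets $\beta$. By (10), $J\delta^2\ge1$ and $t\le1$,
$$\delta^{2a}J^r(N\rho)^{v-2}\le\big[J\delta^4\max\{1,N\rho\}\big]^{a-r}\le t^{a/2}.$$
The sum in (9) is thus at most
$$w_T\rho\sum_{a\ge2}\big(6c_0^2D^8\sqrt t\big)^a\lesssim D^{16}\,t\,w_T\rho.$$

Assumption 2 gives $E(x_T^2)\ge\sum_{k\in T}\{E(\pi_{1k}^2)\}^2\gtrsim|T|/K^2$. Hence $w_T\rho\lesssim\overline q(T)E(x_T^2)$, which proves the first inequality of Theorem 2. Lemma C.1 with the single edge $P_0$ gives $E[\{E(x_T\mid\mathcal F)\}^2]\le w_T\rho$, which proves the second.

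Finally, let $J\ge N$, and write $K_{\rm eff}$ for $K_{\rm eff}\{\overline q(T)\}$. Then $K_{\rm eff}\lesssim K$ and $t=(J\delta^4N/K)/K_{\rm eff}$. If the second term in (1) is the minimum, then $t=\Lambda/K_{\rm eff}$. Otherwise $J\delta^4N/K\le\Lambda^2/K$, so $t\lesssim(\Lambda/K_{\rm eff})^2$. This proves the last assertion.

Corollary 1(b) is the case $T=[K]$. Theorem 3(b) is the case where $T$ minimizes $\overline q(T)$. ∎

### C.3 Proof of Theorem 4(a)

A subscript $-1$ denotes deletion of subject 1. Let $\tilde\pi=E(\pi_1\mid\mathbf X,\mathbf R,\boldsymbol\Pi_{-1})$ and $\Delta=\tilde\pi-\mu(X_1)$, where $\mu=(\mu_k)$. Every estimator satisfies
$$E(f-x)^2\ge E(x^2)-E(\pi_2^\top\tilde\pi)^2.$$
Jensen's inequality gives $E\{\pi_2^\top\mu(X_1)\}^2\le q_{\max}/K$. By exchangeability of subjects $2,\dots,N$,
$$E(\pi_2^\top\Delta)^2\le\frac{E(\|\boldsymbol\Pi\|^2\|\Delta\|^2)}{N-1}\lesssim\frac{E\|\Delta\|^2}K+\mathrm{pr}(\mathcal E^c).$$
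Since $E(x^2)\gtrsim1/K$ and $\mathrm{pr}(\mathcal E^c)\lesssim q_{\max}/K$, it suffices to prove that $E\|\Delta\|^2\lesssim\Lambda$.

Write $I$ for mutual information. Pinsker's inequality gives
$$E\|\Delta\|^2\le2I(\pi_1;\mathbf R_{1,:}\mid\mathbf X,\boldsymbol\Pi_{-1},\mathbf R_{-1}).$$
Let $\tilde\xi_j=E(\xi_j\mid\boldsymbol\Pi_{-1},\mathbf R_{-1})$, which is independent of $\pi_1$. Given $(\mathbf X,\boldsymbol\Pi,\mathbf R_{-1})$, the $Y_{1j}$ are independent with means $\delta\pi_1^\top\tilde\xi_j$. Compare their law with that of independent Bernoulli$(b)$ responses, and bound each Kullback–Leibler divergence by the chi-square divergence. The mutual information is at most
$$\delta^2\sum_jE(\pi_1^\top\tilde\xi_j)^2\le J\delta^2\min\{1,\ c_1E\|\tilde\xi_1\|^2/K\}.$$

Pinsker's inequality, independence of the coordinates of $\xi_1$, and the same Bernoulli comparison for the first column give
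$$E\|\tilde\xi_1\|^2\le2c_0^2\sum_kI(\xi_{1k};\mathbf R_{-1,1}\mid\boldsymbol\Pi_{-1})\le2c_0^2\,I(\xi_1;\mathbf R_{-1,1}\mid\boldsymbol\Pi_{-1})\le2c_0^2N\delta^2.$$
Hence $E\|\Delta\|^2\lesssim\Lambda$. ∎

## D Proof of Proposition 1

Write $m_k$ for the columns of $\mathbf M$, and put $\ell=\log K$. Let $\varphi_k$ be the density of $m_k+\sigma Z$. If all subjects were pure, $q_k$ would equal
$$q_k^{\rm pure}=E\left\{\frac{\varphi_k(m_k+\sigma Z)}{\sum_l\varphi_l(m_k+\sigma Z)}\right\}.$$
For each $a$, we can generate $X$ as
$$X=w_a(m_{z_a}+\sigma Z')+\sum_{a'\ne a}w_{a'}m_{z_{a'}}+\sigma(1-w_a^2)^{1/2}Z'',$$
with independent standard normal vectors $Z'$ and $Z''$. Thus $X$ depends on $z_a$ only through $m_{z_a}+\sigma Z'$. Jensen's inequality gives $KE\{\mathrm{pr}(z_a=k\mid X)^2\}\le q_k^{\rm pure}$. Since $\mu_k(X)\le\sum_a\mathrm{pr}(z_a=k\mid X)$,
$$q_k\le s_0^2\,q_k^{\rm pure}.\tag{11}$$
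The counting statements below hold simultaneously for all $k$ with probability tending to one, by Chernoff's inequality and a union bound.

**Part (a).** The number of columns within distance $\sigma/\sqrt\ell$ of $m_k$ is at least $cK\sigma^W\ell^{-1-W/2}$. Indeed, the expected number of other such columns is at least of order $K\sigma^W\ell^{-W/2}$. Chernoff's inequality applies if this exceeds $C\ell$, and otherwise $m_k$ itself suffices.

The event $\|Z\|\le C\sqrt\ell$ has probability at least $1-1/K$. On it, each of these columns has $\varphi_l\ge c\varphi_k$ at $m_k+\sigma Z$. With (11), this proves the upper bound.

For each dyadic $r\in[K^{-1/W},1]$, put in $\mathcal B$ the cubes of side $4r$ centred at the points of $r\mathbb Z^W\cap[0,1]^W$. There are $O(K)$ of them. Choose $r\in[\sigma,2\sigma)$ and a cube $B$ whose centre is within $r$ of $m_k$ in each coordinate. Pure subjects give $E\{\pi_{ik}\mathbf 1(X_i\in B)\}\gtrsim1/K$.

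To bound $\mathrm{pr}(X\in B)$, condition on $w$, on $Z$, and on all labels except the one with the largest weight. That weight is at least $1/s_0$, so the corresponding column must lie in a specified cube of side $4s_0r$. Such a cube meets a bounded number of grid cells of side $r$. Each cell contains at most $C(Kr^W+\ell)$ columns. Hence $\mathrm{pr}(X\in B)\lesssim\ell\sigma^W$, which proves the lower bound.

**Part (b).** Every sign vector occurs at least $K2^{-W-1}$ times among the columns. So $q_k^{\rm pure}\le2^{W+1}/K$, and (11) gives the upper bound.

Let $\mathcal B$ consist of the half-spaces $\{y:u^\top y\ge W\}$ with $u\in\{-1,1\}^W$, and take $u=m_k$. A pure subject of profile $k$ falls in this half-space with probability $1/2$. If $m_k^\top X\ge W$, then $m_k^\top(m_{z_a}+\sigma Z)\ge W$ for some $a$. Therefore
$$\mathrm{pr}(m_k^\top X\ge W)\le\frac{s_0}K\sum_lp_l,\qquad p_l=\mathrm{pr}\{m_k^\top(m_l+\sigma Z)\ge W\mid\mathbf M\}.$$
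Given $m_k$, the $p_l$ with $l\ne k$ are independent and lie in $[0,1]$. The sub-Gaussian tail bound shows that their means are at most $e^{-W/(2+2\sigma^2)}$. Since $Ke^{-W/(2+2\sigma^2)}\ge\ell^2$, Chernoff's inequality gives $\sum_lp_l\lesssim Ke^{-W/(2+2\sigma^2)}$. This proves the lower bound. ∎
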